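# THE OPTIMAL CONVERGENCE FACTOR OF DETERMINISTIC FIRST DERIVATIVE METHODS FOR REGULAR NONLINEARLY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a Kuhn-Tucker point of a nonlinear program with Lipschitz continuous gradients, at which linear independence, strict complementarity and a second order condition hold. Second derivatives need not exist there. Magnifying the program at this point gives a family of linearly constrained problems, which determines a number $\theta\in[0,1)$. One parameter-free algorithm is shown to converge locally at every such point with R-factor at most $\theta$ per evaluation of the functions and gradients. No deterministic method guarantees a smaller factor on all programs having the same magnified problems, up to changes of variables and scaling of constraints. Thus $\theta=0$ is necessary and sufficient for a deterministic guarantee of R-superlinear convergence on those programs. It holds, for example, if the Hessian of the Lagrangian has a nondegenerate limit along a single unknown direction. Only evaluations are counted, not arithmetic work.

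## 1. INTRODUCTION

The subject of this paper is the speed with which first derivative data can locate a Kuhn-Tucker point $\bar x$ of the problem

**1.1** $\qquad$ minimize $\{f(x)\mid g(x)\le 0\}$,

where $f:R^n\to R$ and $g:R^n\to R^m$ are continuously differentiable. Garcia Palomares and Mangasarian [4] obtained R-superlinear convergence from quadratic subproblems built with such data. They pointed out that their proofs need second derivatives although their calculations do not. This raises three questions. What property of a problem makes superlinear convergence possible? What is the best rate when that property is absent? Must a method be designed for the problem in order to reach this rate?

We answer these questions for deterministic methods. We keep the linear independence and strict complementarity assumptions of [4], state the second order condition in terms of gradients, and assume only that the gradients are Lipschitz near $\bar x$. Theorem 3.5 identifies the best convergence factor $\theta$ that can be guaranteed from the second order behavior of the problem at $\bar x$. The lower bound holds for methods that know this behavior in advance. The upper bound is attained by one algorithm that knows nothing about it.

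Section 4 draws three consequences.

- For every $n$ and $\kappa$, the algorithm has the best worst-case local R-factor of any deterministic method on the smooth strongly convex functions of $n$ variables with condition number less than $\kappa$.
- Under our assumptions it is R-superlinear whenever the Hessian of the Lagrangian has a limit along one direction of approach, and the reduced matrix of this limit is nonsingular.
- There are strongly convex programs on which deterministic superlinear convergence is possible only by evaluating at infeasible points.

The superlinear theory that followed [4], such as that of Han [5], Powell [12] and Boggs, Tolle and Wang [2], retains second derivatives. Qi [13] treats Lipschitz gradients by semismoothness and generalized Hessians. Secant methods for nonsmooth equations are studied in [1, 6, 11]. These works concern particular schemes, and not what is possible for arbitrary methods. The latter question belongs to complexity theory [8]. For smooth strongly convex functions the exact rate is known when the dimension is large compared with the number of evaluations [3, 15]. In fixed dimension, Obozov and Gasnikov [9] determine the number of evaluations up to a constant multiple, which fixes the convergence factor only up to a power.

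Several ideas are borrowed. Comparing asymptotic rates with worst-case radii of information goes back to Trojan [16, Chapter 10]; see [14] for bisection. Competing with an enumeration of finite procedures is the idea of Levin [7] and of universal coding [17]. Resisting oracles on nested sets come from [8]. What we add is the exact reduction of an individual nonlinear program to its magnified, linearly constrained problems.

We write $F=(f,g)$, with components numbered $0,\dots,m$ by superscripts, and $L(x,u)=f(x)+u^Tg(x)$. The columns of $\nabla F$ are the gradients of the components, and $\iota=(1,0,\dots,0)^T\in R^{1+m}$. An *evaluation* at $x$ returns $F(x)$ and $\nabla F(x)$. The Euclidean norm and its matrix norm are $|\cdot|$, and $B(z,\rho)$ is a closed ball. The space $X$ consists of the $C^1$ maps $R^n\to R^{1+m}$, with uniform convergence of values and gradients on bounded sets. For $G\in X$ and $t>0$ put

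$$G_{z,t}(h)=\frac{G(z+th)-G(z)-t\nabla G(z)^Th}{t^2},\qquad \|G\|_R=|G(0)|+\max_{|h|\le R}|\nabla G(h)|.$$

## 2. ALGORITHM

Let $d(x)$ solve the subproblem of [4] with the identity matrix,

$$Q(x):\qquad \underset{d}{\text{minimize}}\ \ \nabla f(x)^Td+\tfrac12|d|^2\quad\text{subject to}\quad g(x)+\nabla g(x)^Td\le0,$$

and put $\operatorname{res}(x)=|d(x)|$. If $Q(x)$ is infeasible, put $d(x)=0$ and $\operatorname{res}(x)=\infty$.

An *inquiry* about $\Psi\in X$ at $\xi$ returns $(\Psi(\xi),\nabla\Psi(\xi))$. A *table* of depth $0$ is a rational vector $c\in R^n$, its output. A table of depth $q\ge1$ consists of a rational point $\xi$, a finite list of open boxes with rational vertices in the space of answers, and a table of depth $q-1$ for each box. To run it on $\Psi$, inquire at $\xi$ and continue with the table of the first box containing the answer. If no box contains it, use the first box.

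A *plan* consists of a table, of depth $q$ say, a positive integer $b$, and a rational $\gamma\in(0,\frac12]$. Its *length* is $q+2$ and its *rating* is $\gamma^{1/(q+2)}$. A *trial* of the plan at an evaluated point $x$ is the following.

1. Put $y=x+d(x)$ and $\rho=b\operatorname{res}(x)$, and evaluate at $y$.
2. Run the table on the map
$$\Psi_x(\xi)=F_{y,\rho}(\xi)-\rho^{-1}\big(d(y)^T\xi\big)\iota .$$
An inquiry at $\xi$ costs one evaluation, at $y+\rho\xi$.
3. With the output $c$, evaluate at $x^+=y+\rho c$.

The trial *succeeds* if

**2.1** $\qquad \operatorname{res}(x^+)\le\gamma\operatorname{res}(x)\quad$ and $\quad|x^+-x|\le\operatorname{res}(x)^{1/2}$.

There are countably many plans. Number them once and for all, and let $\ell_k$ be the length of plan $k$. In the algorithm, $i$ counts evaluations and $N_k$ counts the failures of plan $k$.

**Step 1:** Evaluate at a starting point $x=x_0$ for which $Q(x_0)$ is feasible. Set $i=1$ and all $N_k=0$.

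**Step 2:** If $\operatorname{res}(x)=0$, stop. Call plan $k$ *eligible* if
$$k+(1+N_k)\ell_k\le i^{1/3}.$$
If no plan is eligible, evaluate again at $x$, increase $i$ by one and repeat this step. Otherwise make a trial at $x$ of the eligible plan $k$ of smallest rating, taking the first in case of a tie.

**Step 3:** If the trial succeeds, replace $x$ by $x^+$. If it fails, increase $N_k$ by one. Increase $i$ by $\ell_k$ and return to step 2.

We denote by $x_i$ the current point when $i$ evaluations have been made.

*Remark 1:* The map $\Psi_x$ is a magnified picture of the problem near $x$. It takes the place of the quadratic model of the Lagrangian in [4], and need not be close to any quadratic.

*Remark 2:* The algorithm uses no constant of the problem. A plan promises a rate, test 2.1 checks the promise, and the eligibility rule keeps the share of wasted evaluations small.

*Remark 3:* A good plan may occur very late in the enumeration. The algorithm shows that the optimal rate is attainable, and is not proposed for practical computation.

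## 3. CONVERGENCE AND OPTIMALITY OF THE RATE OF CONVERGENCE

Let $(\bar x,\bar u)$ satisfy the Kuhn-Tucker conditions of 1.1, with active set $J$. Put
$$\bar w=(1,\bar u),\qquad \bar A=\nabla g^J(\bar x),\qquad S=\{h\mid \bar A^Th=0\},$$
and let $\Pi$ be the orthogonal projector on $S$. We call $\bar x$ *regular* if $\nabla F$ is Lipschitz near $\bar x$, with constant $\Lambda$ say, the columns of $\bar A$ are independent, $\bar u^j>0$ for $j\in J$, and for some $\mu>0$

**3.1** $\qquad h^T\nabla L(\bar x+h,\bar u)\ge\mu|h|^2\quad$ for all small $h\in S$.

For twice differentiable data, 3.1 is the usual second order sufficiency condition.

Write $F_t=F_{\bar x,t}$. The *tangent set* $K$ is the set of limits in $X$ of sequences $F_{t_k}$ with $t_k\to0$. By the Arzelà-Ascoli theorem every such sequence has a convergent subsequence, and $K$ is nonempty and compact. Each $\Phi\in K$ vanishes at $0$ together with its gradient, and $\nabla\Phi$ is $\Lambda$-Lipschitz. The set $K$ is invariant under all *rescalings* $\Phi\mapsto\Phi_{0,t}$. Since $\nabla F_t(h)\bar w=\nabla L(\bar x+th,\bar u)/t$, condition 3.1 is equivalent, apart from the value of $\mu$, to

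**3.2** $\qquad h^T\nabla\Phi(h)\bar w\ge\mu|h|^2\quad$ for all $\Phi\in K,\ h\in S$.

A *tangent problem* is a map

**3.3** $\qquad\Psi(\xi)=\Phi(\xi-p)+\alpha(\xi)$,

where $\Phi\in K$, $p\in S$, $|p|\le1$, and $\alpha$ is affine with $\Pi\nabla\alpha\,\bar w=0$. By 3.2, $p$ is the unique minimizer of $\bar w^T\Psi$ on the subspace $S$.

A *strategy* makes inquiries about an unknown tangent problem, each depending arbitrarily on the earlier answers, and then outputs a point $c$. Let $r_q$ be the infimum of the numbers $r$ such that some strategy with $q$ inquiries achieves $|c-p|\le r$ for every tangent problem. Define

**3.4** $\qquad\displaystyle\theta=\inf_{q\ge1}r_q^{1/q}$.

Regular points of two programs have the same *type* if the programs have the same $\bar u$, $S$ and $K$, after an invertible affine change of variables in one of them and multiplication of its constraints by positive constants. Multiplying constraints does not change $r_q$. By rescaling invariance, a change of variables alters $r_q$ at most by the condition number of its matrix. So $\theta$ depends only on the type.

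A *method* is a deterministic rule, including a starting point, that chooses evaluation points $y_1,y_2,\dots$ as arbitrary functions of the earlier results. A method that stops repeats its last point. Its *factor* at $\bar x$ is
$$\limsup_{i\to\infty}\Big(\min_{j\le i}|y_j-\bar x|\Big)^{1/i}.$$
This is at most the R-factor [10], counted per evaluation, of any estimates selected from the evaluated points. Other estimates give no advantage, since evaluating them whenever $i$ is a square costs nothing asymptotically.

**3.5 Optimal Rate Theorem:** *Let $\bar x$ be a regular Kuhn-Tucker point of 1.1. Then $\theta<1$, and the following hold.*

*a. From every $x_0$ sufficiently close to $\bar x$, the algorithm either stops at $\bar x$ or satisfies*
$$\limsup_{i\to\infty}|x_i-\bar x|^{1/i}\le\theta.$$

*b. Let $\varepsilon>0$ and a countable family of deterministic methods be given. There is a program $F'$, equal to $F$ outside $B(\bar x,\varepsilon)$, with a regular Kuhn-Tucker point $x'\in B(\bar x,\varepsilon)$ of the same type as $\bar x$, at which every one of these methods has factor at least $\theta$. If $m=0$ and $f$ is $\mu_1$-strongly convex with $\mu_2$-Lipschitz gradient, then $F'$ can be chosen with the same properties for the constants $\mu_1-\varepsilon$ and $\mu_2+\varepsilon$.*

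*c. A deterministic method that is locally R-superlinearly convergent, per evaluation, at all regular points of the type of $\bar x$ exists if and only if $\theta=0$. In that case the algorithm is such a method.*

**Proof:** Part (c) follows from (a) and (b), applying (b) to one rule with all rational starting points. We begin with two lemmas, then prove (a), and then (b). The constants in $O(\cdot)$ depend only on the given program and on a cutoff function fixed below.

**3.6 Lemma:** *For small $h=x-\bar x$,*

**3.7** $\qquad -d(x)=\Pi\nabla L(x,\bar u)+(I-\Pi)h+O(|h|^2)$.

*For a tangent problem put $E(\xi)=|\Pi\nabla\Psi(\xi)\bar w|+|(I-\Pi)\xi|$. There is $\beta\ge1$ such that, for $x$ near $\bar x$, all tangent problems and all $\xi$,*

**3.8** $\qquad\beta^{-1}|x-\bar x|\le\operatorname{res}(x)\le\beta|x-\bar x|,\qquad\beta^{-1}|\xi-p|\le E(\xi)\le\beta|\xi-p|$.

*Moreover $\theta=\lim r_q^{1/q}<1$.*

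**Proof:** Let $A(x)=\nabla g^J(x)$, and let $\Pi(x)$ project on the null space of $A(x)^T$. If the constraints in $J$ are imposed as equalities in $Q(x)$ and the others are dropped, the solution is
$$-\Pi(x)\nabla L(x,\bar u)-A(x)\big(A(x)^TA(x)\big)^{-1}g^J(x).$$
For $x$ near $\bar x$ its multipliers are positive and it satisfies the other constraints, so it equals $d(x)$. Now 3.7 follows from
$$\Pi(x)-\Pi=O(|h|),\qquad \nabla L(x,\bar u)=O(|h|),\qquad g^J(x)=\bar A^Th+O(|h|^2).$$

By 3.1 and Lipschitz continuity,
$$|\Pi\nabla L(\bar x+h,\bar u)|\ge\mu|\Pi h|-\Lambda|\bar w|\,|(I-\Pi)h|.$$
The two main terms in 3.7 are orthogonal, and this gives the first part of 3.8. The second part follows in the same way from 3.2, with $h=\xi-p$.

Suppose a strategy has found $c$ with $|c-p|\le r$, where $r>0$. After projection we may assume $c\in S$. Then $r^{-2}\Psi(c+r\xi)$ is a tangent problem with solution $(p-c)/r$. Hence $r_{q+q'}\le r_qr_{q'}$, so the infimum in 3.4 is a limit. Finally, inquire on a $1/(2\beta^2)$-net of the unit ball of $S$ and output the point with least $E$. By 3.8 the error is at most $\frac12$, so $\theta<1$. This proves the lemma.

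A strategy may depend discontinuously on exact answers, whereas $\Psi_x$ is only close to a tangent problem. The next lemma removes this difficulty without any extra inquiry.

**3.9 Lemma:** *Let $C\subset X\times R^n$ be nonempty and compact. Suppose that a strategy with $q$ inquiries, run on $\Psi$, achieves $|c-p|<r$ for all $(\Psi,p)\in C$. Then some table of depth $q$ does so for all $(\Psi,p)$ in an open set $W\supset C$.*

**Proof:** For $q=0$, compactness allows us to replace $c$ by a rational point, and the condition $|c-p|<r$ is open.

Let $q\ge1$ and let $\xi$ be the first inquiry. The answer $\operatorname{ans}(\Psi,\xi)$ is jointly continuous in $\Psi$ and $\xi$. For each answer $v$ arising on $C$, the pairs giving that answer form a compact set $C_v$, on which $q-1$ inquiries suffice. By induction a table of depth $q-1$ works on an open set $W_v\supset C_v$.

The answers arising on $C\setminus W_v$ form a compact set that omits $v$. Choose a rational open box $O_v\ni v$ whose closure misses this set. Finitely many of these boxes, $O_1,\dots,O_s$, cover all answers arising on $C$. Let $W_1,\dots,W_s$ be the corresponding open sets.

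Consider the triples $(\Psi,p,\xi')$ such that $\operatorname{ans}(\Psi,\xi')\in\bigcup O_j$ and, for each $j$, either $\operatorname{ans}(\Psi,\xi')\notin\overline{O_j}$ or $(\Psi,p)\in W_j$. They form an open set containing $C\times\{\xi\}$. Since $C$ is compact, this set contains $W\times\{\xi'\}$ for some open $W\supset C$ and some rational $\xi'$. The point $\xi'$, the boxes $O_j$ and their tables form the required table. This proves the lemma.

We shall use this lemma on *normalized* tangent problems, namely

**3.10** $\qquad\Psi(\xi)=\Phi_{-p,1}(\xi)+(v^T\xi)\iota,\qquad v=\Pi\nabla\Phi(-p)\bar w$,

with $\Phi$ and $p$ as in 3.3. These have the form 3.3, with uniformly bounded coefficients in $\alpha$. The pairs $(\Psi,p)$ form a compact set $\Omega$. One inquiry at $0$ converts any tangent problem into a normalized one with the same solution: subtract its affine Taylor polynomial at $0$ and add $(v^T\xi)\iota$, where $v=\Pi\nabla\Psi(0)\bar w$.

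**Proof of part (a).** Fix $\theta<\theta_1<\theta_2<1$ and an integer $b\ge\beta+1$. For large $q$ we have $r_q<\theta_1^q$, and there is a rational $\gamma$ with
$$\beta b\,\theta_1^q\le\gamma\le\min\{\tfrac12,\theta_2^{q+2}\}.$$
Apply lemma 3.9 to $\Omega$ with $r=\theta_1^q$. The table obtained forms with $b$ and $\gamma$ a plan $\pi$ of rating at most $\theta_2$.

We claim that $\pi$ succeeds at every $x\ne\bar x$ sufficiently close to $\bar x$. In the notation of the trial, put $p_x=(\bar x-y)/\rho$. By 3.8, $|p_x|\le1$, and by 3.7, $(I-\Pi)p_x\to0$ as $x\to\bar x$. So any sequence $x\to\bar x$ has a subsequence along which $F_\rho\to\Phi\in K$ and $p_x\to p\in S$. We have $F_{y,\rho}=(F_\rho)_{-p_x,1}$, and 3.7 at $y$ gives
$$-d(y)/\rho=\Pi\nabla F_\rho(-p_x)\bar w+o(1).$$
Hence $(\Psi_x,p_x)$ converges along the subsequence to a member of $\Omega$.

It follows that $(\Psi_x,p_x)\in W$ for all $x$ close to $\bar x$. For these $x$ we have $|x^+-\bar x|<b\theta_1^q\operatorname{res}(x)$. By 3.8 both tests in 2.1 hold when $\operatorname{res}(x)$ is small, which proves the claim.

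Let 3.8 hold on $B(\bar x,\varepsilon_0)$. Take $x_0$ in this ball, so close to $\bar x$ that
$$\beta\operatorname{res}(x_0)<\operatorname{res}(x_0)^{1/2}\le\varepsilon_0/2.$$
By 2.1 and induction, all $x_i$ stay in the ball and their residuals do not increase.

Among the first $i$ evaluations, only plans with $k\le i^{1/3}$ are used, and each spends at most $i^{1/3}$ evaluations on failures. Thus at most $i^{2/3}$ of these evaluations belong to failed trials. Also, each trial begun by then has length at most $i^{1/3}$.

Suppose the current point stayed at some $x\ne\bar x$ forever. Take $b=1$, $\gamma=\frac12$ and a table of depth $0$ whose output makes $x^+$ very close to $\bar x$. This plan succeeds at $x$, because $|x-\bar x|<\operatorname{res}(x)^{1/2}$. It never fails again, so it is eventually always eligible. All later evaluations would then belong to failed trials, contrary to the bound $i^{2/3}$. So the algorithm stops at $\bar x$ or has infinitely many successes, and in the second case $x_i\to\bar x$.

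In that case $\pi$ fails only finitely often, and so is eventually always eligible. From some evaluation $i_0$ on, every evaluation belongs to a trial of rating at most $\theta_2$. Counting the completed successful trials gives
$$\operatorname{res}(x_i)\le\operatorname{res}(x_0)\,\theta_2^{\,i-i_0-i^{2/3}-i^{1/3}}.$$
Since $\theta_2>\theta$ was arbitrary, 3.8 gives part (a).

**Proof of part (b).** We may assume $\theta>0$. We shall alter $F$ on nested balls, inserting two kinds of pieces in turn. Copies of tangent problems delay the method. Copies of $F$ itself join one tangent problem to the next without creating new tangents.

*Splices.* Fix a smooth $\chi:R^n\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and has support in the open unit ball. To *splice* $H$ into $G$ on $B(z,\rho)$ is to replace $G$ by
$$G+\chi\big((x-z)/\rho\big)(H-G).$$
The *mismatch* is $\delta=\|\rho^{-2}(H-G)(z+\rho\,\cdot)\|_1$. By the product rule, a splice changes values by $O(\delta\rho^2)$ and gradients by $O(\delta\rho)$. If $\nabla G$ and $\nabla H$ are Lipschitz on the ball, so is the new gradient, and almost everywhere the new second derivatives are

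**3.11** $\qquad(1-\chi)\nabla^2G+\chi\nabla^2H+O(\delta)$.

*Critical pairs.* Let $a:R^n\to R^{1+m}$ be affine. Call $(a,z)$ a *critical pair* if $a^J(z)=0$ and $\nabla a\,w=0$ for some $w=(1,u)$ with $u$ supported on $J$. Its *deviation* is
$$|a(z)-F(\bar x)|+|\nabla a-\nabla F(\bar x)|.$$
With $A=\nabla a^J$, define $M$ by
$$M^T=I+(A-\bar A)(\bar A^T\bar A)^{-1}\bar A^T.$$
Let $D$ be diagonal, with entries $\bar u^j/u^j$ for $j\in J$ and $1$ elsewhere. Then

**3.12** $\qquad M^T\bar A=A,\qquad Dw=\bar w$.

Fix $\varepsilon_1>0$ so small that, for deviation at most $\varepsilon_1$, the columns of $A$ are uniformly independent, $u^J>0$, the inactive constraint components of $a(z)$ are negative, and $M$, $D$ and their inverses have norm at most $2$. In this range $M$ and $D$ are Lipschitz functions of $\nabla a$. Put $(TG)(h)=DG(Mh)$. The operator $T$ commutes with rescaling. If $J$ is empty, $T$ is the identity.

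*Pieces.* By the definition and compactness of $K$, we can choose $s_1>s_2>\cdots$, with $s_{l+1}\le s_l/4$, such that

**3.13** $\qquad$ for each $\Phi\in K$ there is $s\in\Sigma_l=[s_{l+1},s_l]$ with $\|F_s-\Phi\|_2\le1/l$.

We take $s_1$ so small that $\nabla F$ is $\Lambda$-Lipschitz on $B(\bar x,2s_1)$. A *bridge* of level $l$, center $z$ and radius $\rho$ is a map
$$a(x)+\rho^2(TF_s)\big((x-z)/\rho\big),\qquad s\in\Sigma_l,$$
where $(a,z)$ is a critical pair with operator $T$. A *test piece* with center $\zeta$ is an affine map plus $(T\Phi)(x-\zeta)$, with $\Phi\in K$.

**3.14 Lemma:** *For all large $l$ there is $c_l>0$, and for each $q\ge1$ there is $\bar\rho(l,q)>0$, with the following property. Let $G\in X$ agree on $B(z,\rho/2)$ with a bridge of level $l$, center $z$, radius $\rho\le\bar\rho(l,q)$ and deviation at most $\varepsilon_1/2$. Let the first $i\ge0$ evaluations of a method applied to $G$ lie outside $B(z,\rho)$.*

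*Then one can splice in a test piece with center $\zeta$ on a ball $B(z,\sigma)$, and then a bridge with center $z'$ and radius $\rho'$ on $B(z',\rho')$, so that the first $i+q$ evaluations on the resulting map lie outside $B(z',\rho')$. The new bridge may be given level $l$ or $l+1$. Both mismatches are $O(1/l)$, the data $(a(z),\nabla a)$ change by $O(\rho)$, and*

**3.15** $\qquad\sigma\le\rho/4,\quad\zeta\in B(z',\rho')\subset B(z,3\sigma/l),\quad|z'-\zeta|=O(\rho'/l),\quad\rho'\ge c_l\theta^q\rho$.

*Here $\sigma=\rho t/s$, where $t\in\Sigma_{l+2}$ and $s$ is the parameter of the old bridge.*

**Proof:** We first attach a test piece to every normalized tangent problem $\Psi$. The map $\tilde\Psi(h)=l^{-2}\Psi(lh)$ satisfies $\|\tilde\Psi-\Phi_{0,l}\|_2=O(1/l)$. Fix a $(1/l)$-net of $B(0,2)$, with $k_l$ points. Choose $t\in\Sigma_{l+2}$ to minimize the largest value of $|\nabla F_t-\nabla\tilde\Psi|$ on the net, taking the largest minimizer. This choice requires only $k_l$ inquiries about $\Psi$. By 3.13 and Lipschitz continuity,
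$$\|F_t-\tilde\Psi\|_2=O(1/l).$$

Put $\sigma=\rho t/s\le\rho/4$ and $\eta=\sigma/l$. On $B(z,\sigma)$ we have $G(x)=a(x)+\sigma^2(TF_t)((x-z)/\sigma)$. Let $G_\Psi$ be the result of splicing in on this ball the map
$$H(x)=a(x)+\eta^2D\Psi(\xi),\qquad\xi=M(x-z)/\eta.$$
The mismatch is $\|T(\tilde\Psi-F_t)\|_1=O(1/l)$. By rescaling invariance, $H$ is a test piece with center $\zeta=z+\eta M^{-1}p$. Once $t$ is known, an evaluation of $G_\Psi$ at $x$ can be computed from one inquiry about $\Psi$ at $\xi$.

Next we choose $\Psi$. Put
$$\nu=\frac{\theta^{\,q+k_l+1}}{4\beta^2},\qquad\bar\rho(l,q)=\nu.$$
The first $i$ evaluations of the method are the same on every $G_\Psi$. We claim that for some $\Psi$ the next $q$ all lie outside $B(\zeta,\nu\eta)$.

If not, consider the following strategy. Normalize the given tangent problem, determine $t$, simulate these $q$ evaluations, and output the one of the $q$ points $\xi$ with least $E(\xi)$. One of the points satisfies $|\xi-p|\le2\nu$. By 3.8 the error of the output is at most $2\beta^2\nu$. Hence
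$$r_{q+k_l+1}\le\tfrac12\theta^{\,q+k_l+1},$$
contrary to 3.4. Fix a $\Psi$ for which the claim holds, and put $\rho'=\nu\eta/2$. Since $\rho\le\nu$,

**3.16** $\qquad\eta\le\nu/l,\qquad\eta^2\le2\rho'/l$.

Because the constraints are nonlinear, $\zeta$ need not be a Kuhn-Tucker point of $H$. We now find a critical pair near it. Let $\hat a$ be the affine Taylor polynomial of $H$ at $\zeta$, so that
$$\nabla\hat a=\nabla a+\eta M^T\nabla\Psi(p)D=\nabla a+O(\eta).$$
By 3.12, $A^TM^{-1}p=\bar A^Tp=0$, and so $\hat a^J(\zeta)=O(\eta^2)$. The zero $z'$ of $\hat a^J$ nearest to $\zeta$ therefore satisfies $|z'-\zeta|=O(\eta^2)$.

Since $\Pi\nabla\Psi(p)\bar w=0$, we can write $\nabla\Psi(p)\bar w=\bar Ay$ with $y=O(1)$. Then $\nabla\hat a\,w=\eta Ay$, again by 3.12. Subtract $\eta y$ from the components of $w$ in $J$ to obtain $w'$. This gives
$$e=\nabla\hat a\,w'=O(\eta^2).$$
Thus $a'(x)=\hat a(x)-(e^T(x-\zeta))\iota$ makes $(a',z')$ a critical pair. Its data and its matrices $M'$, $D'$ differ from the old ones by $O(\eta)$. In particular its deviation is at most $\varepsilon_1$ when $l$ is large.

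We have $H(x)-\hat a(x)=(T\hat\Phi)(x-\zeta)$ for some $\hat\Phi\in K$. By 3.16, both $|z'-\zeta|$ and $|e|$ are $O(\rho'/l)$. Therefore
$$\big\|\rho'^{-2}(H-a')(z'+\rho'\,\cdot)-T\hat\Phi_{0,\rho'}\big\|_1=O(1/l).$$
By 3.13, choose $s'$ in $\Sigma_l$ or in $\Sigma_{l+1}$ with $\|F_{s'}-\hat\Phi_{0,\rho'}\|_2\le1/l$. The bridge with data $a',z',\rho',s'$ then has mismatch $O(1/l)$ with $H$.

For large $l$,
$$\zeta\in B(z',\rho')\subset B(\zeta,\nu\eta)\subset B(z,3\eta)\subset B(z,\sigma/4).$$
So the second splice is made where $G_\Psi=H$, and it does not affect the first $i+q$ evaluations. Finally $\rho'/\rho=\nu t/(2ls)$ and $t/s\ge s_{l+3}/s_l$, which gives $c_l$. This proves the lemma.

*Construction of $F'$.* Take $l_0\ge12$ so large that the lemma applies for $l\ge l_0$. Choose $q_l$ with $c_l\ge(1-1/l)^{q_l}$. Assign one of the given methods to each $l\ge l_0$, using each method infinitely often.

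For small $\rho_0$, the map $F_{\rho_0}$ is within $1/l_0$ of $K$ in $\|\cdot\|_2$. By 3.13 we can splice into $F$ on $B(\bar x,\rho_0)$ a bridge of level $l_0$, with deviation zero and mismatch $O(1/l_0)$. Take $\rho_0\le\min\{\varepsilon,\bar\rho(l_0,q_{l_0})\}$. The later radii decrease geometrically, so all deviations are $O(\rho_0)$. They stay below $\varepsilon_1/2$ if $\rho_0$ is small.

At stage $l$, run the method assigned to $l$ from its beginning. Apply lemma 3.14 successively $N$ times with $q=q_l$, passing to level $l+1$ the last time. If the radius was $\rho_*$ before the stage, the radius $\rho$ after it satisfies
$$\rho_*\big((1-1/l)\theta\big)^{Nq_l}\le\rho\le4^{-N}\rho_*.$$
We can therefore choose $N\ge l$ so large that

**3.17** $\qquad\rho\le\bar\rho(l+1,q_{l+1}),\qquad\rho/2\ge\big((1-2/l)\theta\big)^{Nq_l}$.

Number all the splices consecutively, with balls $B(z_k,\rho_k)$, pieces $H_k$, centers $\zeta_k$ and mismatches $\delta_k\to0$. By 3.15,
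$$B(z_{k+1},\rho_{k+1})\subset B(z_k,\rho_k/4).$$
So the balls shrink to a point $x'$, and each splice is made where the map equals the preceding piece. The maps and their gradients converge uniformly to a limit $F'$. The pieces have uniformly bounded second derivatives on their balls, so 3.11 shows that $\nabla F'$ is Lipschitz near $x'$.

The first $Nq_l$ evaluations of the method of stage $l$ lie outside the last ball $B(z,\rho)$ of that stage. They are unaffected by later splices, and are at distance at least $\rho/2$ from $x'$. By 3.17, every given method has factor at least $\theta$ at $x'$.

*The type of $x'$.* The data $(a(z),\nabla a)$ of the bridges converge to $(F'(x'),\nabla F'(x'))$. Hence $x'$ is a Kuhn-Tucker point with active set $J$, independent active gradients and positive multipliers on $J$. The operators $T$ converge to the operator $T_\infty$ of this limiting critical pair.

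By 3.15, $|x'-\zeta_k|=o(\rho_{k+1})$ for both kinds of piece. Let $\rho_{k+1}/4\le\tau\le\rho_k/4$. On $B(x',\tau)$ the map $F'$ differs from $H_k$ only by the later splices, and so

**3.18** $\qquad\displaystyle\|F'_{x',\tau}-(H_k)_{\zeta_k,\tau}\|_1=O\Big(\frac{|x'-\zeta_k|+\sum_{j>k}\delta_j\rho_j}{\tau}\Big)\to0$.

For a test piece, $(H_k)_{\zeta_k,\tau}$ belongs to $TK$. For a bridge of level $l$ it equals $TF_{s\tau/\rho_k}$. As $\tau$ varies, this parameter stays below $s_l$ and covers the interval $\frac14\Sigma_{l+1}$. These maps therefore approach $T_\infty K$ as $l\to\infty$. By 3.13 and rescaling invariance, they also come arbitrarily close to each of its members.

So the tangent set of $F'$ at $x'$ and the set $T_\infty K$ have the same restrictions to the unit ball. Both are invariant under rescaling, so they have the same restrictions to every ball. Both are compact, so they are equal.

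By 3.12, the program $D_\infty^{-1}F'(x'+M_\infty^{-1}h)$ has at $h=0$ the multiplier $\bar u$, the subspace $S$ and the tangent set $K$. By 3.2, $x'$ is regular, and it has the type of $\bar x$.

If $m=0$, then $T$ is the identity and all pieces inherit the constants $\mu_1$ and $\mu_2$. By 3.11 the splices change them by $O(1/l_0)$, which is less than $\varepsilon$ for large $l_0$. Theorem 3.5 is proved.

## 4. CONSEQUENCES AND EXAMPLES

For a deterministic rule that accepts any starting point, define its *local factor* at $\bar x$ as the upper limit of its factor as the starting point tends to $\bar x$.

**4.1 Corollary:** *Let $\mathcal C$ be either of the following:*

- *a class of programs with regular Kuhn-Tucker points that contains, with each member, all those of the same type;*
- *the class of unconstrained problems on $R^n$ whose objective is $\mu_1$-strongly convex with $\mu_2$-Lipschitz gradient, for some $\mu_1,\mu_2>0$ with $\mu_2/\mu_1<\kappa$.*

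*The least worst-case local factor of a deterministic rule on $\mathcal C$ is $\sup_{\mathcal C}\theta$, and the algorithm attains it.*

**Proof:** Theorem 3.5a gives the upper bound. For the lower bound, apply theorem 3.5b to any member of $\mathcal C$ and to the given rule with all rational starting points. For small $\varepsilon$ the resulting program belongs to $\mathcal C$.

If $\nabla L(\cdot,\bar u)$ is differentiable at a regular point, with derivative $H$, then $\nabla\Phi(h)\bar w=Hh$ for all $\Phi\in K$. One inquiry determines $p$, so $\theta=0$. This covers the problems of [4]. A much weaker hypothesis than continuity of the Hessian gives the same conclusion.

**4.2 Corollary:** *Let $\bar x$ be regular. Suppose there are a unit vector $v$ and a matrix $H$, with $\Pi H$ one-to-one on $S$, such that*
$$\nabla^2L(x,\bar u)\to H\quad\text{as}\quad x\to\bar x,\ \ \frac{x-\bar x}{|x-\bar x|}\to v,$$
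*through the points where this Hessian exists. Then $\theta=0$, and the algorithm is locally R-superlinearly convergent.*

**Proof:** Given $\varepsilon>0$, choose an open convex cone $V\ni v$ such that $|\nabla^2L-H|\le\varepsilon$ almost everywhere on $\bar x+V$ near $\bar x$. For every $\Phi\in K$, the map $\nabla\Phi(h)\bar w-Hh$ is then $\varepsilon$-Lipschitz on $\overline V$. It vanishes at $0$. Since $\varepsilon$ is arbitrary, it vanishes on the whole ray through $v$.

Take $R$ with $B(Rv,1)\subset V$. Every tangent problem satisfies
$$\big|\Pi\nabla\Psi(Rv)\bar w-\Pi H(Rv-p)\big|\le\varepsilon.$$
So one inquiry determines $p$ within a fixed multiple of $\varepsilon$. Hence $r_1=0$.

The next example shows that $\theta$ can be computed exactly when it is positive. It also shows that the limit in corollary 4.2 cannot be replaced by any fixed positive tolerance. Similar nested intervals appear in [9, Appendix A.3].

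**4.3 Example:** *For every $\lambda\in(0,\frac18)$ there is a function $\varphi$ of one variable, with Lipschitz derivative and $|\varphi''-1|\le16\lambda/3$ almost everywhere, whose minimizer has $\theta=\lambda$.*

**Proof:** Let $\psi$ be the odd function whose derivative is $1$ on $[0,\frac14]$, $-\frac43$ at $\frac34$, $0$ on $[1,\infty)$, and linear in between. Then $\psi$ vanishes outside $[-1,1]$ and $|\psi''|\le\frac{16}3$.

For a two-sided sequence of signs $\omega=(\omega_k)$, put
$$z_0=0,\qquad z_{k+1}=z_k+\omega_k\lambda^{k+1},\qquad I_k=[z_k-\lambda^k,z_k+\lambda^k].$$
On $I_k\setminus\operatorname{int}I_{k+1}$ define
$$\varphi_\omega(x)=\frac{\lambda^{2k+2}}{2(1-\lambda^2)}+\frac12(x-z_k)^2-\omega_k\lambda^{2k+1}\psi\Big(\frac{x-z_k}{\lambda^k}\Big).$$
Since $I_{k+1}$ lies where $\psi$ is the identity, values and derivatives agree at the junctions. Extended by $0$ at $p_\omega=\lim z_k$, the function has the stated bounds and the minimizer $p_\omega$.

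The function $\varphi_\omega(p_\omega+\cdot)$ depends continuously on $\omega$, and rescaling it by $\lambda$ shifts $\omega$ by one place. Take $\varphi=\varphi_{\omega^*}$, where the positive half of $\omega^*$ contains every finite string of signs. Then $K$ consists of all rescalings of all the functions $\varphi_\omega(p_\omega+\cdot)$. In particular every $\varphi_\omega$ is a tangent problem.

For the lower bound, fix $\omega_k$ for $k<0$. Answers outside $\operatorname{int}I_{k+1}$ depend only on the signs $\omega_j$ with $j\le k$. The two candidates for $I_{k+1}$ have disjoint interiors. Against any strategy, we can therefore choose $\omega_0,\dots,\omega_{q-1}$ successively so that inquiry $k+1$ lies outside $\operatorname{int}I_{k+1}$. Both points $z_q\pm\lambda^{q+1}/(1-\lambda)$ remain possible solutions. Hence $r_q\ge\lambda^{q+1}$.

For the upper bound, let $\Psi$ be any tangent problem. Its derivative is piecewise linear on $[2,\infty)$, and the pieces meeting this half-line have lengths bounded below in terms of $\lambda$. A fixed finite grid of inquiries therefore determines $\Psi'$ on $[3,19/\lambda]$.

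To the right of $p$, the maximal intervals on which $|\Psi''-1|=16\lambda/3$ are the last eighths of the rescaled and translated intervals $I_k$. One of these $I_k$ has half-length in $[10,10/\lambda]$, and its last eighth lies in $(3,19/\lambda)$. So the grid identifies one of the nested intervals, of bounded length. An inquiry at the midpoint of a known interval reveals its sign, and thus the next interval. Hence $r_q\le C\lambda^q$ with $C$ depending only on $\lambda$, and $\theta=\lambda$.

The algorithms of [4] allow infeasible iterates. Without second derivatives, this freedom can decide whether superlinear convergence is possible.

**4.4 Corollary:** *There is $\lambda>0$ with the following property. For any countable family of deterministic methods there is a program in two variables, with a strongly convex objective, a Lipschitz gradient and one linear constraint, on which the algorithm is locally R-superlinear, while each of the given methods either evaluates at an infeasible point or has factor at least $\lambda$.*

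**Proof:** Denote the variables by $(x,y)$ and take the constraint $y\le0$. Applying a given method to the objective $\varphi(x)+\frac12y^2-y$ defines a method for $\varphi$ alone. By example 4.3 and theorem 3.5b there is a $\varphi$, with $|\varphi''-1|\le6\lambda$ and minimizer $p$, for which all these methods have factor at least $\lambda$.

Fix a function $\chi_0$ on $R^2\setminus\{0\}$ that is smooth and positively homogeneous of degree zero, equals $1$ for $y\le0$, and vanishes on a cone around $(0,1)$. Put $P(x)=\varphi(p)+\frac12(x-p)^2$ and
$$f(x,y)=P(x)+\tfrac12y^2-y+\chi_0(x-p,y)\big(\varphi(x)-P(x)\big),$$
with the last term equal to zero at $(p,0)$. Then $\nabla f$ is Lipschitz and $\nabla^2f=I+O(\lambda)$, with a constant depending only on $\chi_0$. For small $\lambda$, $f$ is strongly convex and $(p,0)$ is a regular solution with multiplier $1$. Corollary 4.2 applies with $v=(0,1)$ and $H=I$.

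On the feasible set, $f=\varphi(x)+\frac12y^2-y$. A given method that stays there makes the same evaluations as on that objective, and so has factor at least $\lambda$.

Three questions remain open. We have not found a closed form for the optimal factor in corollary 4.1 as a function of $n$ and $\kappa$. The lower bound does not cover randomized methods. We also do not know whether the factor $\theta$ can be attained with moderate work per evaluation.

## REFERENCES

1. S. Adly and H. V. Ngai, "Quasi-Newton methods for solving nonsmooth equations: generalized Dennis-Moré theorem and Broyden's update", Journal of Convex Analysis 25, 2018, 1075-1104.
2. P. T. Boggs, J. W. Tolle and P. Wang, "On the local convergence of quasi-Newton methods for constrained optimization", SIAM J. on Control and Optimization 20, 1982, 161-171.
3. Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization", Journal of Complexity 68, 2022, 101590.
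4. U. M. Garcia Palomares and O. L. Mangasarian, "Superlinearly convergent quasi-Newton algorithms for nonlinearly constrained optimization problems", Computer Sciences Technical Report 195, University of Wisconsin, Madison, 1974.
5. S.-P. Han, "Superlinearly convergent variable metric algorithms for general nonlinear programming problems", Mathematical Programming 11, 1976, 263-282.
6. C.-M. Ip and J. Kyparisis, "Local convergence of quasi-Newton methods for B-differentiable equations", Mathematical Programming 56, 1992, 71-89.
7. L. A. Levin, "Universal sequential search problems", Problems of Information Transmission 9, 1973, 265-266.
8. A. S. Nemirovsky and D. B. Yudin, "Problem complexity and method efficiency in optimization", Wiley, 1983.
9. M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288, 2026.
10. J. M. Ortega and W. C. Rheinboldt, "Iterative solution of nonlinear equations in several variables", Academic Press, 1970.
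11. F. A. Potra, L. Qi and D. Sun, "Secant methods for semismooth equations", Numerische Mathematik 80, 1998, 305-324.
12. M. J. D. Powell, "The convergence of variable metric methods for nonlinearly constrained optimization calculations", in: Nonlinear Programming 3, Academic Press, 1978, 27-63.
13. L. Qi, "Superlinearly convergent approximate Newton methods for LC¹ optimization problems", Mathematical Programming 64, 1994, 277-294.
14. K. Sikorski and G. M. Trojan, "Asymptotic near optimality of the bisection method", Numerische Mathematik 57, 1990, 421-433.
15. A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization", Mathematical Programming 199, 2023, 557-594.
16. J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, "Information-based complexity", Academic Press, 1988.
17. J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding", IEEE Transactions on Information Theory 24, 1978, 530-536.
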